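# Spurious Nonlinearity in High-Dimensional Bayesian Regression: The Weak-Signal Limit of the VariScan Nonlinearity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VariScan model of Guha and Baladandayuthapani lets each cluster of covariates enter a regression linearly, as a spline, or not at all. Its posterior nonlinearity measure $\mathcal N$ is offered as a description of the true regression function. We find the limit of $\mathcal N$ when the true $R^2$ is positive but below the floor imposed by the variance prior. We assume Gaussian responses with finitely many true predictors, one-knot splines, a fixed $g$-prior scale (any $g\ge1$ is covered), and $n^{\alpha+o(1)}$ correctly identified clusters of symmetric sub-Gaussian covariates, where $1<\alpha<2$. The limit is the same for linear and nonlinear truths with equal $R^2$. For singleton clusters it is $\sqrt{\{t(2-t)\}_+}$, where $t$ is an explicit increasing function of $R^2$. With Poisson–Dirichlet clusters, a linear truth can give $\mathcal N\to1$.

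## 1. Introduction

Analysts who regress a response on many covariates often want to know which covariates matter and whether their effects are linear. VariScan [Guha and Baladandayuthapani, 2016; hereafter GB] addresses both questions. It groups $p$ covariates into $q$ clusters, elects a representative from each, and declares each representative inactive, linear or nonlinear with probabilities $\omega_0,\omega_1,\omega_2$. The evidence for nonlinearity is summarized by
$$\mathcal N=E\Bigl(\frac{\omega_2}{\omega_1+\omega_2}\Bigm|\text{data}\Bigr).$$
The consistency theory of GB concerns the clustering stage. We show that it cannot be extended to this summary of the regression stage. Over a range of weak signals, the limit of $\mathcal N$ depends on the regression function only through its strength.

### 1.1. Motivating applications

GB report $\mathcal N=0.97$ for a lymphoma dataset and $0.75$ for a breast cancer dataset, and conclude that the relationships are mostly nonlinear. Yet in their simulation, where the mean log failure time is linear, they obtain $0.72$, $0.41$ and $0.25$ as the signal grows.

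The value $0.97$ also indicates the size of the fitted models. Let $q_1$ and $q_2$ count the linear and spline terms. For the prior of Section 2,
$$\mathcal N=E\Bigl(\frac{q_2+1}{q_1+q_2+2}\Bigm|\text{data}\Bigr).\tag{1}$$
Jensen's inequality gives $1-\mathcal N\ge1/\{E(q_2\mid\text{data})+2\}$. Thus $\mathcal N\ge0.965$ requires on average more than 52 spline columns, with about $n=67$ training subjects. That analysis has $q=165$ clusters. We therefore study models whose size is proportional to $n$, with $q$ between $n$ and $n^2$.

### 1.2. Challenges in comparing linear and nonlinear predictors

The variance prior of VariScan requires the regression to explain a minimum share of the response variance. If the true predictors fall short, the posterior adds about $\delta n$ irrelevant columns, for a constant $\delta$ given below. The question is how these columns are divided between linear and spline terms.

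The usual calculations do not answer it. The $g$-prior charges the same amount for every column, and the prior on $(q_1,q_2)$ is flat. All divisions with the same value of $q_1+2q_2$ therefore tie at exponential order $n$.

We show that the tie is broken at a lower order, which is $n^2/q$ in the main case. The posterior chooses the division for which the contributions of individual clusters to the marginal likelihood have the least variance. This criterion is unrelated to the shape of the true regression function.

### 1.3. Existing approaches and limitations

Zhang, Cheng and Liu [2011] study consistent separation of linear from nonlinear effects. Fan, Guo and Hao [2012] show how irrelevant predictors absorb residual variance. In Bayesian variable selection, Berger et al. [2016] show that saturated and singular models have unit Bayes factors under their extension of conventional priors. Rossell [2018] obtains concentration rates when the largest model has size $o(n)$. Womack and Taylor-Rodriguez [2026] give evidence that fixed beta-binomial priors penalize model size too weakly. These results do not compare families of equally large models whose marginal likelihoods tie at first order.

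The closest calculations concern detection in sparse regression [Ingster, Tsybakov and Verzelen, 2010; Reeves, Xu and Zadik, 2019]. The latter authors find when the averaged likelihood ratio tends to one, for Gaussian designs with at most $q^{1/2-c}$ active predictors. Our models have many more than $\sqrt q$ predictors. The averaged ratio then tends to zero, and we need the leading constant in its logarithm, for non-Gaussian spline columns and correlated representatives. We know of no earlier evaluation of this constant or of the limit of $\mathcal N$.

The proof borrows from high-temperature spin glasses: the relation between the mean and variance of a log partition function [Aizenman, Lebowitz and Ruelle, 1987], martingale analysis [Comets and Neveu, 1995], and the cavity method [Talagrand, 2011]. It also uses Lindeberg's replacement method and the blowing-up lemma [Marton, 1986].

Section 2 specifies the model. Section 3 states the result and gives examples, and Section 4 discusses its scope. The proof is in the Appendix.

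## 2. The VariScan regression model

### 2.1. Clusters and representatives

The second stage of VariScan conditions on an allocation of the covariates to clusters. We supply it with the true allocation, with cluster sizes $n_1,\dots,n_q$. Each cluster elects one of its members uniformly at random, as in the data analyses of GB.

### 2.2. Regression model and priors

A representative $x$ contributes no column, the column $x$, or the two columns $x,|x|$. The last choice is a linear spline with one knot. We place the knot at zero, which is the population median below; GB use the sample median.

The indicators $\boldsymbol\gamma$ of these choices and the vector $\boldsymbol\omega$ have joint prior proportional to
$$\omega_0^{q-q_1-q_2}\,\omega_1^{q_1}\,\omega_2^{q_2}\;\mathcal I(q_1+2q_2+1<n).$$
We thus read the truncation in GB as acting on the joint prior. Then $\boldsymbol\omega\mid\boldsymbol\gamma$ is Dirichlet, (1) holds, and $(q_1,q_2)$ is uniform on its allowed range.

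The coefficients have a $g$-prior with fixed $g>0$, denoted $\sigma_\beta^2$ in GB. Let $P$ project onto the span of the intercept and the selected columns. Integrating out the coefficients leaves the $N\{0,\sigma^2(I+gP)\}$ density, evaluated at the centered response vector. We use this formula also for rank-deficient models.

Let $s_y^2$ be the sample variance of the responses. The prior for $\sigma^2$ is supported on
$$b_0s_y^2\le\sigma^2\le b\,s_y^2,\qquad 0<b_0<b<1,\tag{2}$$
and has a density bounded above and below there. We call $1-b$ the *floor*. The range $0.5<R^2<0.95$ described by GB corresponds to $b=0.5$, whereas their displayed prior has $b=0.95$. Our result covers both.

## 3. The limit of the nonlinearity measure

**The true model.** We make the following assumptions as $n\to\infty$.

(a) The allocation is deterministic, with $p\le n^{O(1)}$, $\log q/\log n\to\alpha\in(1,2)$, and $q^{-1}\sum_m n_m^{-1}\to h\in(0,1]$.

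(b) If covariate $j$ belongs to cluster $m$, then $x_{ij}=v_{im}+\tau_0e_{ij}$, where $\tau_0>0$. The $v_{im}$ have a sub-Gaussian law $G_0$ that is symmetric about zero, the $e_{ij}$ are standard normal, and all are independent.

(c) The responses are $\beta_0+\sum_{j\in T}f_j(x_{ij})$ plus independent $N(0,\sigma_0^2)$ errors. The set $T$ has fixed size, and its members lie in distinct clusters. Each $f_j$ is a fixed nonzero combination of $x$ and $|x|$.

(d) The population coefficient of determination satisfies $0<R^2<1-b$, and
$$t:=\frac{(1+g)\,b}{1-R^2}>1.$$

The last inequality is automatic when $g\ge1$ and $b\ge1/2$. Assumption (d) gives $t<1+g$, so that
$$\delta:=\frac{1+g-t}{gt}\in(0,1).$$

For two distinct members $x,x'$ of a cluster, let $\rho_1=\operatorname{Corr}(x,x')$ and $\rho_2=\operatorname{Corr}(|x|,|x'|)$. When $t<2$, put $A(\rho)=\{1-(t-1)^2\rho^2\}^{-1/2}$ and
$$\begin{aligned}
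c_1&=h\{A(1)-1\}+(1-h)\{A(\rho_1)-1\},\\
c_2&=hA(1)\{A(1)-1\}+(1-h)A(\rho_1)\{A(\rho_2)-1\},\\
V(u)&=c_1(\delta-u)^2+c_2u^2 .
\end{aligned}\tag{3}$$

**Theorem 3.1.** *For the model of Section 2, assume (a)–(d), and let*
$$\nu=\begin{cases}\min(1,c_1/c_2),&1<t<2,\\0,&t\ge2.\end{cases}$$
*The following limits hold in probability.*

1. *The posterior law of $(q_1,q_2)/n$ converges to the point mass at $\delta\bigl(\frac{1-\nu}{1+\nu},\frac{\nu}{1+\nu}\bigr)$. In particular, $\mathcal N\to\nu$.*
2. *If $t<2$, then for every open interval $I$ that meets $[0,\delta/2]$,*
$$\frac q{n^2}\log P(q_2/n\in I\mid\text{data})\to-\frac12\Bigl\{\inf_{I\cap[0,\delta/2]}V-\min_{[0,\delta/2]}V\Bigr\}.$$
3. *The posterior probability tends to one that every $j\in T$ is selected, and is selected as a spline if $f_j$ is nonlinear.*

**Remark.** The functions $f_j$ affect $\nu$ only through $R^2$. The posterior finds the true predictors, but $\mathcal N$ is determined by the irrelevant predictors selected with them.

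**Singleton clusters.** If $h=1$, then $c_1/c_2=1/A(1)$, and the limit follows a semicircle:
$$\mathcal N\to\sqrt{\{t(2-t)\}_+}.$$
For $g=1$ and $b=1/2$, this equals $\sqrt{1-2R^2}/(1-R^2)$, which decreases from 1 to 0 on $0<R^2<1/2$. Every value in $(0,1)$ is therefore the limit under some linear truth, and also under some truth proportional to $|x|$. Linear truths with $R^2=0.2$ and $0.4$ give $0.968$ and $0.745$. For $g\ge3$ and $b=1/2$, the limit is zero even if every true effect is nonlinear.

**Poisson–Dirichlet clusters.** Draw the allocation from a Poisson–Dirichlet process with discount $d\in(0,1)$, and take $p=\lceil n^{\alpha/d}\rceil$ and $|T|=1$. Almost surely, $q/p^d$ has a positive finite limit. The empirical law of the cluster sizes also converges almost surely, to the law with generating function $1-(1-z)^d$ [Pitman, 2006, Section 3.3]. Hence (a) holds with
$$h=\int_0^1\frac{1-(1-z)^d}{z}\,dz=\psi(1+d)-\psi(1)<1,$$
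where $\psi$ is the digamma function.

If $G_0$ is a nondegenerate normal law, the Hermite expansion of $|x|$ gives $\rho_2\le\rho_1^2<\rho_1$. The inequality $\rho_2<\rho_1$ survives a sufficiently wide truncation of $G_0$, so compact support, as assumed by GB, is allowed. As $t\downarrow1$,
$$\frac{c_1}{c_2}\to\frac{h+(1-h)\rho_1^2}{h+(1-h)\rho_2^2}>1.$$
With $g=1$ and $b=1/2$, it follows that **$\mathcal N\to1$ for a linear truth whenever $R^2>0$ is small enough**. Averaging over representatives reduces the variance of nonlinear contributions more than that of linear ones. The clustering itself therefore favors splines.

## 4. Conclusions

When the signal falls below the floor, a large $\mathcal N$ need not indicate nonlinearity, and a small one need not indicate linearity. The restriction to fewer than $n$ columns does not keep the posterior sparse. Changing the Dirichlet parameters does not help, because the proof needs only that each allowed pair $(q_1,q_2)$ has prior mass at least $n^{-O(1)}$.

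These conclusions agree qualitatively with the observations in Section 1.1, but they are not a reanalysis of those data. We do not treat censoring, a random or growing $g$, signals at or above the floor, $t\le1$, or $\alpha\ge2$.

## Appendix. Proof of Theorem 3.1

Write
$$s=\frac g{1+g},\qquad \sigma_*^2=\frac t{1+g}=\frac1{1+g\delta},\qquad\theta=\frac nq,\qquad\varepsilon=n^{-\eta}.$$
The fixed exponent $\eta\in(0,1/50)$ is subject to two further smallness conditions below. Positive constants $c,C$ may change between lines, $n$ is large, and $O^*$ ignores powers of $\log n$.

Let $\phi_1,\phi_2$ be the standardized versions of $x,|x|$. The *block of type* $l\in\{1,2\}$ of covariate $j$ is the $n\times l$ matrix $\Phi$ with rows $(\phi_1(x_{ij}),\dots,\phi_l(x_{ij}))$. By symmetry, $\phi_1$ and $\phi_2$ are uncorrelated, also across members of a cluster. The rows of a block are thus i.i.d., centered, isotropic and sub-Gaussian. Blocks from different clusters are independent.

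We use three standard results.

- *Hanson–Wright* [Rudelson and Vershynin, 2013]. If $x$ has independent, centered, uniformly sub-Gaussian coordinates, then $P(|x'Fx-Ex'Fx|>u)\le2\exp\{-c\min(u^2/\|F\|_F^2,u/\|F\|)\}$.
- *Blowing up* [Marton, 1986]. In a product of at most $2n$ probability spaces, the Hamming distance to a set of probability at least $1/2$ exceeds $un$ with probability at most $Ce^{-cu^2n}$.
- *Berry–Esseen* [Bentkus, 2005]. In fixed dimension, consider a sum of independent centered vectors with total covariance $I$. The error of its normal approximation on convex sets is at most $C$ times the sum of the third absolute moments.

The first result shows that, for a fixed projection $Q$ of rank at least $cn$,
$$P\bigl(\|\Phi'Q\Phi/\operatorname{rank}Q-I\|>u\bigr)\le Ce^{-cu^2n},\qquad0<u<1.\tag{4}$$

### A.1. A reduced problem

We first treat pure noise. Section A.4 restores the signal.

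Let $H$ be a deterministic projection of rank $N=n-O(1)$. Let $y$ be uniform on the sphere of radius $\sqrt N$ in the range of $H$, independently of the covariates. A *model* $M$ specifies the active clusters, their types and their representatives. Its *class* is $(q_1,q_2)$, and we write $k=q_1+2q_2$. Let $\pi$ be the prior conditional on the class.

Let $P_M$ project onto the span of the matrices $H\Phi$, over the blocks of $M$. By (4), its rank is $k$ except with probability $e^{-cn}$, provided $k\le(1+\delta)n/2$. With $J(x)=x-1-\log x$, define
$$\hat\sigma_M^2=1-s\|P_My\|^2/N,\qquad B_M=(1+g)^{-\operatorname{rank}(P_M)/2}\,\hat\sigma_M^{-N},$$
$$L(M,\sigma)=B_M\exp\{-\tfrac N2J(\hat\sigma_M^2/\sigma^2)\}.$$
Then $L$ is the likelihood ratio of $N\{0,\sigma^2(H+gP_M)\}$ to $N(0,H)$ at $y$.

Suppose $|\sigma_n^2-\sigma_*^2|\le n^{-1/3}$. Let $\varpi$ be a measure on $\sigma^2\in[(b_0/b)\sigma_n^2,\sigma_n^2]$ whose density lies between $ce^{-Cn(\sigma_n^2-\sigma^2)}$ and $Ce^{-cn(\sigma_n^2-\sigma^2)}$. Its total mass is at most one for large $n$. For each class, put
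$$Z=\sum_M\pi(M)\int L(M,\sigma)\,d\varpi .$$

**The planted law.** Given the covariates, $B_M$ is the density, relative to the uniform law, of
$$y=\sqrt N\,Y/\|Y\|,\qquad Y=W+(\sqrt{1+g}-1)P_MW,\quad W\sim N(0,H).\tag{5}$$
We call this the planted law. Under it, the covariates keep their distribution and $\hat\sigma_M^2=\|W\|^2/\|Y\|^2$. Since $L\le B_M$, the expected contribution of an event to $Z$ is at most its planted probability, averaged over $\pi$.

Let $z_1,z_2$ be independent standard normal variables, and define
$$w(z)=t^{-1/2}e^{(1-1/t)z^2/2},\qquad\Psi(x)=\frac{x^2}{1+x},$$
$$D_1=qE\Psi\{\theta w(z_1)\},\qquad D_2=qE\Psi\{\theta w(z_1)w(z_2)\}.$$
The function $\Psi$ is increasing and convex on $[0,\infty)$, and $\Psi(x)\le x^\beta$ for $1\le\beta\le2$. Also $Ew(z_1)=1$, and $Ew(z_1)^\beta$ is finite exactly when $\beta<t/(t-1)$. Hence
$$cn^2/q\le D_1\le D_2\le Cn\theta^c.$$
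Our first condition on $\eta$ is that $D_2=o(\varepsilon^{19}n)$.

Suppose $t\ge2$, and put $\beta=t/(t-1)\in(1,2]$. Then $P\{w(z_1)>x\}\sim cx^{-\beta}(\log x)^{-1/2}$. By Karamata's theorem, $\theta\mapsto E\Psi\{\theta w(z_1)\}$ is regularly varying at zero with index $\beta$. Conditioning on $z_2$ and using Fatou's lemma gives
$$\liminf D_2/D_1\ge Ew(z_2)^\beta=\infty\qquad(t\ge2).\tag{6}$$

Call a class *central* if $|k/n-\delta|\le\varepsilon$. Call it *matched* if $|k-N(\sigma_n^{-2}-1)/g|\le2$. Matched classes are central.

**Proposition A.1.**

1. *For noncentral classes, $EZ\le C\exp\{-cn(k/n-\delta)^2\}$.*
2. *Let $t<2$. Uniformly over central classes,*
$$\log Z\le-\frac{n^2}{2q}\{V(q_2/n)+o_P(1)\}.$$
*Equality holds along any given sequence of matched classes.*
3. *Let $t\ge2$ and fix $u>0$. With probability tending to one, $\log Z\le-c_uD_2$ for all central classes with $q_2\ge un$, where $c_u>0$. Along matched classes with $q_2=0$, we have $\log Z\ge-CD_1$ with probability tending to one.*

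Part 1 follows from chi-square concentration in (5). Outside planted probability $C\exp\{-cn(k/n-\delta)^2\}$, we have $|\hat\sigma_M^2-\sigma_n^2|\ge c|k/n-\delta|$. For $k>(1+\delta)n/2$, this uses only that the rank is at least $(1+\delta)n/2-2$. For each $\sigma$, either the factor involving $J$ or the density of $\varpi$ then supplies the required decay.

The other parts need three lemmas.

### A.2. Auxiliary results

In the first two lemmas, $M$ is fixed with $k\le(1+\delta)n/2$, and $Y\sim N(0,H+gP_M)$ given the blocks. Both lemmas are uniform in $M$.

**Lemma A.2.** *Replacing all blocks by standard Gaussian blocks changes the marginal law of $Y$ by $o(1)$ in total variation. The resulting law is spherical. This also holds with $2g$ in place of $g$.*

*Proof.* Replace the blocks one at a time. For one replacement, condition on the other blocks. Let $Q$ project onto the complement of their span within the range of $H$, and put $m=\operatorname{rank}Q\ge cn$. Only $QY$ is affected.

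When $\Phi'Q\Phi$ is invertible, $QY$ is distributed as an $N(0,Q)$ vector plus $\sqrt g\,Q\Phi(\Phi'Q\Phi)^{-1/2}\xi$, with $\xi\sim N(0,I_l)$ independent. Condition on $\xi$ up to sign. The added vector is then $\pm\lambda v$, where $\lambda=\sqrt g|\xi|$ and
$$v=Q\Phi(\Phi'Q\Phi)^{-1/2}u$$
for a fixed unit vector $u$. We may assume $\lambda\le\log n$. On the singular event we let $v$ be any unit vector in the range of $Q$. These conventions cost $O(n^{-10})$.

For a Gaussian block, $v$ is a uniform unit vector $v_0$. Let tildes denote independent copies. The squared $L^2$ distance between the two densities, both taken relative to $N(0,Q)$, is
$$E\cosh(\lambda^2v'\tilde v)-E\cosh(\lambda^2v_0'\tilde v_0).\tag{7}$$
Here we used that $v'v_0$ and $v_0'\tilde v_0$ have the same law.

Outside probability $e^{-c\log^3n}$, Hanson–Wright gives $\Phi'Q\Phi/m=I+O^*(n^{-1/2})$ and $\Phi'Q\tilde\Phi=O^*(n^{1/2})$. Thus
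$$v'\tilde v=(\Phi u)'Q(\tilde\Phi u)/m+O^*(n^{-1}).$$
The numerator has fourth moment $3m^2+O(n)$, by conditioning on $\tilde\Phi$. Therefore $E(v'\tilde v)^4=3/m^2+O^*(n^{-5/2})$.

Next, let $F=QFQ$ be symmetric and traceless, with $\|F\|_F=1$. Outside the same probability, $\Phi'F\Phi=O^*(1)$, so
$$v'Fv=(\Phi u)'F(\Phi u)/m+O^*(n^{-3/2}).$$
The first term has mean zero. It follows that
$$E(v'\tilde v)^2=m^{-1}+\|Evv'-Q/m\|_F^2=m^{-1}+O^*(n^{-3}).$$

The same estimates hold for $v_0$. Terms of degree at least six contribute $O^*(n^{-3})$ to (7), so (7) is $O^*(n^{-5/2})$. Each of the at most $n$ replacements costs $O^*(n^{-5/4})$. ∎

**Lemma A.3.** *Let $v\perp Y$ be a unit vector in the range of $H$, generated from $Y$ and independent randomness. Then*
$$P\{|v'(H-P_M)Y|>\varepsilon\sqrt n/4\}\le e^{-c\varepsilon^{14}n}.$$

*Proof.* Write $Y=Y_1+Y_2$, where $Y_1\sim N(0,H/2+gP_M)$ and $Y_2\sim N(0,H/2)$ is independent. Given the blocks, $Y$ and $v$, the variable $v'Y_2$ is normal with mean
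$$\tfrac12v'(H-sP_M)Y=\tfrac s2v'(H-P_M)Y.$$
The probability in the lemma is therefore at most twice that of
$$\mathcal E=\{|v'Y_2|>s\varepsilon\sqrt n/8\}.$$

Let $f$ be the marginal density of $Y_1$, and let $f_0$ be its spherical counterpart from Lemma A.2. If $Y_1$ had density $f_0$, rotational invariance would give $P(\mathcal E)\le e^{-c\varepsilon^2n}$. It thus suffices to prove
$$P\{f(Y_1)>e^{C\varepsilon^3n}f_0(Y_1)\}\le e^{-c\varepsilon^{14}n}.\tag{8}$$

Write $Y_1=(H/2+gP_M)^{1/2}\xi$, with $\xi\sim N(0,I_n)$. The blocks and the coordinates of $\xi$ form a product space. Call a point of this space *stable* if:

- $\|\xi\|\le2\sqrt n$;
- any $\varepsilon^7n$ coordinates of $\xi$ have norm at most $\varepsilon^3\sqrt n$;
- deleting at most $\varepsilon^7n$ blocks changes $P_M\xi$ by at most $\varepsilon^3\sqrt n$.

Chi-square tails and a union bound show that stability fails with probability at most $e^{-c\varepsilon^6n}$.

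By Lemma A.2, the stable points with $f(Y_1)\le2f_0(Y_1)$ have probability tending to one. By blowing up, a random point is stable and within Hamming distance $\varepsilon^7n$ of such a point, except with probability $e^{-c\varepsilon^{14}n}$. Comparing both points with their common blocks shows that their values of $Y_1$ differ by at most $C\varepsilon^3\sqrt n$.

Both $f$ and $f_0$ are mixtures of centered normal densities with covariance at least $H/2$. Their log gradients at $x$ therefore have norm at most $2\|x\|$. This proves (8). ∎

The third lemma is a Cramér-type normal approximation.

**Lemma A.4.** *Let $\xi=\sum_{i\le n}F_i\chi_i$, where the $\chi_i$ are i.i.d. centered sub-Gaussian vectors and the $F_i$ are deterministic matrices of fixed dimensions. Suppose that*
$$\sum_i\|F_i\|^2\le C,\qquad\sum_i\|F_i\|^2\,\mathcal I(\|F_i\|>Cn^{-1/2}\log n)\le C\varepsilon^2,$$
*and that $\operatorname{Cov}\xi=\Sigma+O(\varepsilon)$, with $\Sigma$ fixed and nonsingular. Let $G>0$ satisfy*
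$$|\nabla\log G(x)|\le C(1+|x|),\qquad G(x)\le n^Ce^{(1-c)x'\Sigma^{-1}x/2}.$$
*Then, for $\xi_0\sim N(0,\Sigma)$,*
$$E\{G(\xi);|\xi|\le\log n\}=(1+o(1))EG(\xi_0)+O(n^{-10}),$$
$$E\{G(\xi)e^{C\varepsilon|\xi|^2};\log n<|\xi|\le C\varepsilon^8\sqrt n\}=O(n^{-10}).$$

*Proof.* For $|\lambda|\le C\varepsilon^8\sqrt n$, use Taylor expansion for the small $F_i$ and the sub-Gaussian bound for the others. This gives
$$\log Ee^{\lambda'\xi}=\tfrac12\lambda'\Sigma\lambda+O(\varepsilon|\lambda|^2).$$
Take $\lambda=\Sigma^{-1}x$. The unit cube centered at $x$ then has probability at most $\exp(-x'\Sigma^{-1}x/2+C|x|+C\varepsilon|x|^2)$. Summing over cubes proves the second assertion.

For $|x|\le2\log n$, tilt the law by $e^{\lambda'\xi}$. The summands remain independent. Since $\max_i\|F_i\|\le C\varepsilon$, the tilted mean is $x+O^*(\varepsilon)$, the covariance is $\Sigma+O^*(\varepsilon)$, and the third moments sum to $O(\varepsilon)$.

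Apply Berry–Esseen to the cube of side $(\log n)^{-2}$ centered at $x$, and undo the tilt. The cube's probability is $1+o(1)$ times its $N(0,\Sigma)$ probability. On such a cube, $G$ varies by a factor $1+o(1)$. Summing over cubes proves the first assertion. ∎

### A.3. Proof of Proposition A.1, parts 2 and 3

Fix a central class. All estimates are uniform in this choice. Order the clusters by increasing size. Let $\mathcal F_m$ be generated by $y$ and the covariates of the first $m$ clusters, and set $Z_m=E(Z\mid\mathcal F_m)$. Then $Z_q=Z$.

**Step 1: removing one cluster.** Suppose that $M$ uses cluster $m$, with a block $\Phi$ of type $l$. Let $M^-$ be the rest of $M$, and put
$$Q=H-P_{M^-},\qquad r=Qy,\qquad a=\Bigl(\frac s{\sigma^2\operatorname{rank}Q}\Bigr)^{1/2}r.$$
When $\Phi'Q\Phi$ is invertible,
$$\frac{L(M,\sigma)}{L(M^-,\sigma)}=(1+g)^{-l/2}\exp\Bigl\{\tfrac12a'\Phi\Bigl(\frac{\Phi'Q\Phi}{\operatorname{rank}Q}\Bigr)^{-1}\Phi'a\Bigr\}.\tag{9}$$

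A *state* consists of $M^-$, its blocks and $\sigma$. Call it *regular* if the following hold.

- (R1) $\operatorname{rank}Q=N-k+l$, $\;|\sigma^2-\sigma_*^2|\le\varepsilon$, and $\bigl|\|r\|^2/N-\sigma_*^2(1-\delta)\bigr|\le C\varepsilon$.
- (R2) Both $y$ and $r$ lie within distance $\varepsilon\sqrt n$ of $[-\log n,\log n]^n$.
- (R3) For $\varepsilon^{15}n\le i\le n$, deleting at most $i$ blocks changes $r$ by a vector of squared norm at most $Ci\log(en/i)$.

Call $\Phi$ *regular* if
$$\|\Phi'Q\Phi/\operatorname{rank}Q-I\|\le\varepsilon\quad\text{and}\quad|\Phi'a|+|\Phi'y|/\sqrt N\le\varepsilon^8\sqrt n.$$
Let $K_{jl}$ equal (9) when the type-$l$ block of member $j$ is regular, and zero otherwise.

Irregular states and blocks contribute at most $e^{-c\varepsilon^{16}n}$ to $EZ$. The restriction on $\sigma$ follows from the decay of $\varpi$. For the other restrictions, use the planted law (5), under which $\sqrt N/\|Y\|=\sigma_*+O(\varepsilon)<1$ outside probability $e^{-c\varepsilon^2n}$. Then:

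- (R1) follows from (4) and chi-square concentration.
- (R2) follows from Gaussian concentration, since distance to a cube is 1-Lipschitz.
- (R3) follows from a union bound over at most $(en/i)^i$ chi-square variables, each with at most $2i$ degrees of freedom.
- Regularity of $\Phi$ follows from (4), the bound $|\Phi'a|\le C\|(P_M-P_{M^-})Y\|$, and Gaussian tails.

Define an $\mathcal F_{m-1}$-measurable measure $\mu_l$ on regular states as follows. Weight $M^-$ by the prior probability of choosing $M^-$ and giving cluster $m$ type $l$. Multiply by $L(M^-,\sigma)\,d\varpi$, and integrate the unrevealed blocks of $M^-$ against their law. Put
$$p_l=\frac{\mu_l(\text{all states})}{Z_{m-1}},\qquad U_{jl}=\frac{\int K_{jl}\,d\mu_l}{Z_{m-1}},\qquad U=\frac1{n_m}\sum_{j\text{ in cluster }m}(U_{j1}+U_{j2}).$$
With $E_m=E(\cdot\mid\mathcal F_{m-1})$, we have
$$Z_m/Z_{m-1}=1+U-E_mU+(I_m-E_mI_m)/Z_{m-1},\tag{10}$$
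where $I_m\ge0$ is the irregular contribution.

**Step 2: overlaps.** Call two states *compatible* if their residuals satisfy
$$\bigl|r'\tilde r-\|r\|^2\|\tilde r\|^2/N\bigr|\le\varepsilon n.$$
The left side equals $|r'\tilde r_\perp|$, where $\tilde r_\perp$ is the part of $\tilde r$ orthogonal to $y$.

Let $\mathcal Y$ be the event that $E(B_{M^-}\mid y)\le e^{\sqrt n}$ for both possible classes of $M^-$. By Markov's inequality, it has probability at least $1-2e^{-\sqrt n}$. We claim that
$$E\{(\mu_l\otimes\mu_{l'})(\text{incompatible pairs});\mathcal Y\}\le e^{-2\varepsilon^{15}n}.\tag{11}$$

Consider two models $M^-$ and $\tilde M^-$. Let $S$ be their set of common clusters, and put $i=\max(|S|,\lceil\varepsilon^{15}n\rceil)$. Since $\hat\sigma^2\ge(1+g)^{-1}$, condition (R3) gives
$$B_{M^-}\le(en/i)^{Ci}B_{M^-\setminus S}.\tag{12}$$
The blocks of $M^-\setminus S$ are independent of those of $\tilde M^-$. In particular, $E(B_{M^-\setminus S}B_{\tilde M^-};\mathcal Y)\le e^{\sqrt n}$.

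The prior probability that $|S|=i$ is at most $(Cn\theta/i)^i$. Hence pairs with $|S|>\lceil\varepsilon^{15}n\rceil$ contribute at most
$$e^{\sqrt n}\sum_{i>\varepsilon^{15}n}(C\varepsilon^{-C}\theta)^i.$$
The constants here do not depend on $\eta$. Our second condition on $\eta$ is that $\varepsilon^{-C}\theta\to0$. This contribution is then at most $e^{-3\varepsilon^{15}n}$.

For the remaining pairs, deleting $S$ changes $r$ by $o(\varepsilon\sqrt n)$. Incompatibility therefore implies
$$|v'(H-P_{M^-\setminus S})y|>\varepsilon\sqrt n/2,\qquad v=\tilde r_\perp/\|\tilde r_\perp\|.$$
Weight the blocks of $\tilde M^-$ by $B_{\tilde M^-}/E(B_{\tilde M^-}\mid y)$. This makes $v$ a randomized function of $y$. Apply Lemma A.3 to $M^-\setminus S$, using $\|Y\|\ge\sqrt N/2$ outside probability $e^{-cn}$. By (12), these pairs contribute at most
$$\exp(\sqrt n+C\varepsilon^{15}n\log n-c\varepsilon^{14}n).$$
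This proves (11).

**Step 3: Gaussian integrals.** Put $s_1=(t-1)/(1+g)<s$. For compatible regular states, (R1) gives the following, each up to $O(\varepsilon)$:
$$\|a\|^2=\|\tilde a\|^2=s,\qquad a'\tilde a=s_1,\qquad a'y/\sqrt N=\tilde a'y/\sqrt N=\sqrt{s_1}.$$
By (R2), Lemma A.4 applies to the projections of blocks on these vectors. The value of (9) for a regular block is $(1+g)^{-l/2}\exp\{(1+O(\varepsilon))|\Phi'a|^2/2\}$. By that lemma and (4), we may replace the projections by Gaussian variables in the moments below.

For one column, the Gaussian versions of the projections on $y/\sqrt N$, $a$ and $\tilde a$ are
$$z,\qquad\sqrt{s_1}z+\zeta,\qquad\sqrt{s_1}z+\tilde\zeta.$$
Here $z\sim N(0,1)$ and $\zeta,\tilde\zeta\sim N(0,s-s_1)$ are independent. Direct integration gives
$$E\{(1+g)^{-1/2}e^{(\sqrt{s_1}z+\zeta)^2/2}\mid z\}=w(z).\tag{13}$$
Consequently $EK_{jl}=1+o(1)$, uniformly over regular states.

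If $t<2$ and $z,z'$ are standard normal with correlation $\rho$, then $Ew(z)w(z')=A(\rho)$. For compatible states and distinct members $j,j'$, this yields
$$E(K_{jl}\tilde K_{j'l'})\to\begin{cases}A(\rho_1)A(\rho_2),&l=l'=2,\\A(\rho_1),&\text{otherwise.}\end{cases}\tag{14}$$
For $j=j'$, replace both correlations by 1.

An exponential of a quadratic form satisfies the growth condition of Lemma A.4 whenever its Gaussian expectation is finite. Finiteness is an open condition. Hence, for $t<2$, we also have $E(K_{jl}\tilde K_{j'l'})^{1+\beta}\le C$ for some $\beta\in(0,1/2)$.

**Step 4: inclusion probabilities.** Let $T_l$ count the type-$l$ clusters of $M$ with index at least $m$. Under $\pi$ it is hypergeometric. By Hoeffding's inequality, it differs from $q_l(q-m+1)/q$ by more than $\varepsilon n$ with probability at most $2e^{-2\varepsilon^2n}$.

Call step $m$ *good* if the following $\mathcal F_{m-1}$-measurable conditions hold.

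- Both $E_mI_m$ and the contribution of those deviations to $Z_{m-1}$ are at most $e^{-\varepsilon^{17}n}$.
- Incompatible pairs have mass at most $e^{-\varepsilon^{15}n}$ under each $\mu_l\otimes\mu_{l'}$.

By Markov's inequality, all steps are good except with probability $O(n^{-5})$.

Stop the process just before the first step that is not good or has $Z_{m-1}<e^{-\varepsilon^{18}n}$. Until then, the last term in (10) has conditional $L^1$ norm $O(n^{-10})$, and it is bounded below by $-O(n^{-10})$. Since $K_{jl}\le e^{C\varepsilon^{16}n}$, incompatible pairs contribute $O(n^{-10})$ pointwise to each product $U_{jl}U_{j'l'}$.

We next show that, before stopping,
$$p_l\le C\theta,\qquad\text{and}\qquad p_l=q_l/q+o(\theta)\quad\text{if }m\le(1-\sqrt\varepsilon)q.\tag{15}$$
For the first bound, complete $M^-$ by any of its at least $q-n$ unused clusters, with type $l$. This multiplies the likelihood by at least $(1+g)^{-1}$. Each completed model arises at most $q_l$ times. Thus $p_l\le(1+g)q_l/(q-n)$.

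For the second, note that the unrevealed clusters are exchangeable in $Z_{m-1}$, because a selected block has the same law whatever its cluster. The share of $Z_{m-1}$ in which cluster $m$ has type $l$ is therefore the weighted mean of $T_l/(q-m+1)$. On a good step this is $q_l/q+o(\theta)$. By Step 3, the same share equals $(1+o(1))p_l+O(n^{-10})$. This proves (15).

In particular, $E_mU\le C\theta$ and $Z_m/Z_{m-1}\ge1/2$ before stopping.

**Step 5: the starting value.** Since $EZ_0\le1$, we have $Z_0\le n^5$ except with probability $n^{-5}$.

For a matched class, the event $|\hat\sigma_M^2-\sigma_n^2|\le n^{-1/2}\log n$ has planted probability tending to one. On it, integrating over $\sigma^2\in[\sigma_n^2-1/n,\sigma_n^2]$ gives $\int L\,d\varpi\ge B_Me^{-C\log^2n}$. Lemma A.2 gives $E(B_M\mid y)\to1$ in $L^1$. Hence $Z_0\ge e^{-C\log^2n}$ with probability tending to one.

For fixed $\lambda\in(-1,1)$, divide $(Z_m/Z_0)^\lambda$ by the product of its conditional one-step means. This gives a positive martingale. By the maximal inequality, except with probability $n^{-5}$,
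$$\lambda\log\frac{Z_m}{Z_0}\le\sum_{i\le m}\bigl\{E_i(Z_i/Z_{i-1})^\lambda-1\bigr\}+5\log n\tag{16}$$
for all $m$ up to the stopping time.

Stopping causes no loss in the bounds that follow. If the process stops because it is small, Markov's inequality gives $Z\le e^{-\varepsilon^{18}n/2}$ except with negligible probability. This is stronger than the claimed upper bounds. The lower bounds below hold up to and including the stopping time, and are of order $D_2=o(\varepsilon^{19}n)$ or smaller. They therefore exclude such a stop for the matched classes concerned.

**Step 6: the case $t<2$.** By Step 3 and Jensen's inequality over compatible pairs, $E_mU^{2+2\beta}\le C\theta^{2+2\beta}$.

Let $V_m$ be the function in (3) with $h$ replaced by $1/n_m$. For $m\le(1-\sqrt\varepsilon)q$, equations (14) and (15) give
$$v_m:=\operatorname{Var}(U\mid\mathcal F_{m-1})=\theta^2\{V_m(q_2/n)+o(1)\}.$$
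Here we used $(q_1+q_2)/n=\delta-q_2/n+O(\varepsilon)$. The remaining steps have $v_m\le C\theta^2$. If the process is not stopped, assumption (a) therefore gives
$$\sum_{m\le q}v_m=\frac{n^2}q\{V(q_2/n)+o(1)\}.$$

On $x\ge-1/2$, the second-order Taylor remainder of $(1+x)^\lambda$ is at most $C|x|^{2+2\beta}$ in absolute value. Thus (10) gives
$$E_m(Z_m/Z_{m-1})^\lambda=1+\tfrac12\lambda(\lambda-1)v_m+o(\theta^2).$$
Apply (16) with $\lambda$ and $-\lambda$, for fixed $0<\lambda<1$. We obtain
$$\Bigl|\log\frac{Z_m}{Z_0}+\frac12\sum_{i\le m}v_i\Bigr|\le\frac\lambda2\sum_{i\le m}v_i+o(n^2/q).$$
Combine this with Step 5, take a union bound over at most $n^2$ classes for the upper bound, and let $\lambda\downarrow0$. This proves part 2.

**Step 7: the case $t\ge2$.** For $x\ge-1/2$,
$$(1+x)^{1/2}\le1+x/2-c\Psi(|x|),\qquad(1+x)^{-1/2}\le1-x/2+C\Psi(|x|).$$
Using (10) and $E_mU\le C\theta$, we get
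$$\begin{aligned}
E_m(Z_m/Z_{m-1})^{1/2}&\le1-cE_m\Psi(U)+C\theta^2,\\
E_m(Z_m/Z_{m-1})^{-1/2}&\le1+CE_m\Psi(U)+C\theta^2.
\end{aligned}\tag{17}$$
For a member $j$, let $(z_{j1},z_{j2})'=\Phi'y/\sqrt N$, where $\Phi$ is its block of type 2.

First suppose $q_2=0$, and put $v=\theta w(z_{j1})$. Considering $v\le1$ and $v>1$ separately shows that
$$\Psi(U_{j1})\le\frac{2(U_{j1}^2+vU_{j1})}{1+v}.$$
By (13), (15) and Lemma A.4, the right side has conditional mean at most $CD_1/q$. For the growth condition in the quadratic term, use $(1+v)^{-1}\le\{\theta w(z_{j1})\}^{-1}$. The Gaussian integral is then finite because $Ew(z_1)=1$.

Convexity gives $E_m\Psi(U)\le CD_1/q$. Equations (16) and (17), with Step 5, now give $\log Z\ge-CD_1$ for a matched class.

Next suppose $q_2\ge un$ and $m\le q/2$. Then $p_2\ge u\theta/2$. Put $v=p_2w(z_{j1})w(z_{j2})$. On $|(z_{j1},z_{j2})|\le\log n$, use the tangent inequality
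$$\Psi(U_{j2})\ge\Psi(v)+\Psi'(v)U_{j2}-\Psi'(v)v.$$
By (13) and Lemma A.4, the means of the last two terms agree up to a factor $1+o(1)$ and an error $O(n^{-10})$. Since $v\Psi'(v)\le2\Psi(v)$, we obtain $E_m\Psi(U_{j2})\ge c_uD_2/q$.

As $U\ge U_{j2}/n_m$, it follows that $E_m\Psi(U)\ge c_uD_2/(qn_m^2)$. Our ordering and the assumption $h>0$ give $\sum_{m\le q/2}n_m^{-2}\ge cq$. By (6), $n^2/q=o(D_2)$. Equations (16) and (17) therefore give $\log Z\le-c_uD_2$, except with probability $O(n^{-5})$. A union bound proves part 3. ∎

### A.4. Restoring the signal

Now let $y$ be the centered response, and let $f$ be the vector with entries $\sum_{j\in T}f_j(x_{ij})$.

A *configuration* $\kappa$ specifies the types and active representatives of the clusters that meet $T$. Call it *complete* if it has the property in part 3 of the theorem. There are polynomially many configurations, and a bounded number of complete ones.

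Let $\mathcal V_\kappa$ be spanned by the intercept and the blocks of $\kappa$. Let $H$ project onto the complement of $\mathcal V_\kappa+\operatorname{span}(f)$, and let $N$ be its rank. Condition on the covariates of the clusters that meet $T$, on $(I-H)y$, and on $\|Hy\|$. The direction of $Hy$ remains uniform and independent of the other clusters. Define
$$\sigma_n^2=\frac{bs_y^2N}{\|Hy\|^2},\qquad
\Omega_\kappa=\Bigl(\frac{2\pi e\|Hy\|^2}N\Bigr)^{-N/2}\exp\Bigl\{-\frac{\|(I-H)y\|^2}{2(1+g)bs_y^2}\Bigr\}.$$

With probability tending to one, the projection of the error vector by $I-H$ has squared norm $O(\log n)$ for every $\kappa$. Concentration of sample moments then gives, uniformly in $\kappa$,
$$|\sigma_n^2-\sigma_*^2|\le n^{-1/3},\qquad cn\le\|(I-H)y\|^2\le Cn.$$
The lower bound uses $R^2>0$. On the same event, all the $\Omega_\kappa$ agree up to factors $e^{o(n)}$.

**Complete configurations.** Here $f\in\mathcal V_\kappa$, and the likelihood factors over $\mathcal V_\kappa$ and its complement. Rescale $Hy$ to have squared norm $N$, and rescale $\sigma$ accordingly. The second factor becomes $(2\pi e\|Hy\|^2/N)^{-N/2}L(M,\sigma)$.

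Divide the first factor by the exponential in $\Omega_\kappa$ and multiply it by the prior (2). The result is a measure $\varpi$ of the form required in Section A.1. The integrated likelihood of a class on the remaining $q-|T|$ clusters is therefore $\Omega_\kappa Z$. Its prior mass, jointly with $\kappa$, lies between $n^{-C}$ and 1.

Matched classes exist with $q_2/n$ approaching any point of $[0,\delta/2]$. Conditionally on $\kappa$, Proposition A.1 thus gives the following.

- Noncentral classes have negligible posterior mass.
- If $t<2$, the limit in part 2 holds. The unique minimizer of $V$ on $[0,\delta/2]$ is $\delta\min\{1/2,c_1/(c_1+c_2)\}=\delta\nu/(1+\nu)$.
- If $t\ge2$, the posterior concentrates at $q_2/n=0$, by (6).

In both cases, the unnormalized posterior mass of $\kappa$ is at least $\Omega_\kappa e^{-o(n)}$.

**Incomplete configurations.** Let $\zeta$ be a unit vector along the residual of $f$ from $\mathcal V_\kappa$. In the population, that residual has variance bounded away from zero, because $\rho_1,\rho_2<1$ and distinct clusters are independent. Uniform concentration of inner products gives $|\zeta'y|\ge c\sqrt n$ for every incomplete $\kappa$, with probability tending to one.

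Consider a model on the other clusters with $k\le(1+\delta)n/2$. Let $\tilde P$ project onto the span of its blocks after $\mathcal V_\kappa$ has been projected out. We claim that
$$\|\tilde P\zeta\|^2\le1-c\quad\text{except with probability }e^{-cn}.\tag{18}$$
Add the blocks successively, and let $\zeta_i$ be the residual of $\zeta$ after $i$ of them. By (4), outside probability $e^{-cn}$,
$$\|\zeta_i\|^2\ge\|\zeta_{i-1}\|^2(1-C\chi_i/n),\qquad\chi_i=|\Phi_i'\zeta_{i-1}|^2/\|\zeta_{i-1}\|^2.$$
The $\chi_i$ are conditionally sub-exponential. Outside probability $e^{-cn}$, each factor is therefore at least $1/2$ and $\sum_i\chi_i\le Cn$. Multiplying the inequalities proves (18).

On the complement of $\mathcal V_\kappa$, integrate the model's density over the range of $H$. This leaves a normal density for $\zeta'y$, with variance $\sigma^2(1+g\|\tilde P\zeta\|^2)$.

Near the observed sphere for $Hy$, the log density has gradient $O(\sqrt n)$. Its average on that sphere is thus at most a constant times its average on a shell of thickness $n^{-1/2}$. The shell has volume at least $n^{-C}(2\pi e\|Hy\|^2/N)^{N/2}$. The likelihood, averaged over the direction of $Hy$, is consequently at most
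$$n^C\Omega_\kappa\exp\Bigl[-\frac{(\zeta'y)^2}{2bs_y^2}\Bigl\{\frac1{1+g\|\tilde P\zeta\|^2}-\frac1{1+g}\Bigr\}\Bigr].$$
By (18), its expectation over the remaining covariates is at most $\Omega_\kappa e^{-cn}$.

If $k>(1+\delta)n/2$, add the column $\zeta$ to the model. This lowers the likelihood by at most a factor $\sqrt{1+g}$, and the likelihood then factors as in the complete case. Part 1 of Proposition A.1 gives the same bound $\Omega_\kappa e^{-cn}$.

By Markov's inequality and a union bound over $\kappa$, incomplete configurations have total posterior mass at most $e^{-cn}$, with probability tending to one. This proves part 3. Parts 1 and 2 follow by mixing over the complete configurations, and (1) gives $\mathcal N\to\nu$. ∎
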